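# Identification of Non-Linear Tree Translation Rules from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto, Arimura and Arikawa learned linear tree translation systems with $k$ variables per rule, using $O(kn^{2k})$ membership queries per counterexample of size $n$. We remove linearity. Every $k$-variable system with $m$ rules, however often its variables are repeated on either side, is identified with $O(km\log(kmn))$ equivalence queries and $O(kmn^2\log(kmn))$ membership queries, in polynomial time for fixed $k$. Polynomial time suffices even if the rules have any number of further variables, each occurring a bounded number of times. The intermediate hypotheses use conditional rules, and the output is the least ordinary system equivalent to the target. We show that extended hypotheses are necessary already for $k=1$, that the number of equivalence queries is optimal up to a logarithmic factor, and that unrestricted systems are at least as hard to learn as DNF formulas.

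## 1 Introduction

Translations between markup documents often repeat a part of their input. For example, the title of a book may be placed both in the header and in the body of a Web page, by the rule $\mathtt{book}(x,y)\to\mathtt{html}(x,\mathtt{body}(x,y))$. A variable repeated on the left side is also useful, since it tests whether two entries agree. Rules of either kind are *non-linear*.

Sakamoto, Arimura and Arikawa [14] studied the identification of translation rules by membership and equivalence queries [1]. Their main theorem concerns the class $LTT(k)$ of systems whose rules are linear and have at most $k$ variables. For a target with $m$ rules and counterexamples of size at most $n$, their algorithm asks $O(m)$ equivalence queries, and $O(kn^{2k})$ membership queries for each counterexample. It tests all rules that could have produced the counterexample. Without linearity there are exponentially many such rules, even with one variable, because any subset of the occurrences of a subtree may be copies of that variable.

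To our knowledge, no polynomial time algorithm has been known for unbounded repetition in this model. Sakamoto, Hirata and Arimura [15] learn elementary formal systems with a bounded number of variable occurrences in the head of a clause. The algorithms of Arimura [4] and of Arias and Khardon [3] for Horn programs allow repeated variables, but they ask about clauses with premises chosen by the learner, whereas a membership query here is a single pair of trees. Clark et al. [6] address a similar explosion of candidates in the distributional learning of non-linear tree grammars. Neider et al. [11] study the fitting of tree transformations to a given sample.

In Section 2, we define the class $TT(k,c)$ of systems in which each rule has at most $k$ variables that occur more than $c$ times. The class $TT(k,0)$ consists of all $k$-variable systems, and $TT(0,2)$ contains all linear systems. We also define the conditional rules used in our hypotheses.

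In Section 3, we generalize examples to rules. The main tool is the *hull* of a list of trees. It plays the role of the least general generalization [12, 13], but the hulls belonging to one target rule can grow only $2k$ times, whatever the size of the examples. Hence short lists of examples can be enumerated in place of rules.

In Section 4, we prove the main result, Theorem 4.1: for all fixed $k$ and $c$, the class $TT(k,c)$ is identifiable in polynomial time. For $k\ge1$ the algorithm asks $O(km\log(kmn))$ equivalence queries with extended hypotheses and $O(km(n^2+n^c)\log(kmn))$ membership queries. For $k=0$ it asks at most $m+1$ equivalence queries, all with ordinary systems, and $O(m(n^2+n^c))$ membership queries. The case $(k,c)=(0,2)$ therefore contains the learnability of $LTT(k)$ in the original model of [14].

In Section 5, we prove three lower bounds. With ordinary systems as hypotheses, three rules with one variable already require exponential time. With arbitrary hypotheses, a polynomial time learner needs $km$ equivalence queries. Finally, a polynomial time learner for unrestricted systems would yield one for DNF formulas.

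## 2 Translation Models with Repeated Variables

### 2.1 Non-linear translation systems

Let $\Sigma$ be a fixed finite ranked alphabet containing a constant. A *pattern* is a term over $\Sigma$ and a countably infinite set of variables. We write $|t|$ for the number of nodes of $t$ and $var(t)$ for its set of variables. A *position* is a sequence of child indices, the root is at $\varepsilon$, and $t/\alpha$ is the subpattern at $\alpha$. For a substitution $\sigma$, the pattern $t\sigma$ is an *instance* of $t$.

A *pair* is an ordered pair $E=(s,t)$ of patterns, with $size(E)=|s|+|t|$. Its *subpairs* are the pairs $(s/\alpha,t/\beta)$, and a subpair is *proper* if $(\alpha,\beta)\ne(\varepsilon,\varepsilon)$. A pair $(x,x)$ with $x$ a variable is *trivial*. Two pairs are *variants* if they differ by a one-to-one renaming of variables applied to both sides.

A *rule* is a pair $(l,r)$, also written $l\to r$, with $var(r)\subseteq var(l)$. A *translation system* is a finite set of nontrivial rules, and its size is the sum of their sizes. The *congruence rules* are the rules $f(x_1,\dots,x_a)\to f(x_1,\dots,x_a)$ for $f\in\Sigma$ of arity $a\ge0$.

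**Definition 2.1** Let $R$ be a set of pairs. A rule $C=(l,r)$ *covers* $E$ relative to $R$, written $C\succeq_R E$, if $E=(l\sigma,r\tau)$ for substitutions $\sigma,\tau$ such that $(x\sigma,x\tau)\in R$ for all $x\in var(r)$. These pairs $(x\sigma,x\tau)$ are the *premises*.

**Definition 2.2** The *translation relation* $M(H)$ of a system $H$ is the least set $R$ that contains the trivial pairs and every pair covered relative to $R$ by a congruence rule or a rule of $H$. Two systems are *equivalent* if their relations coincide.

This is the definition of [14] with the requirement of linearity omitted. All copies of a variable receive the same translation, and the output of a rule is not rewritten again. The premises of a nontrivial rule are proper subpairs of the covered pair. In particular, the exponentially long rewriting sequences pointed out by Krishna Rao [8] play no role for this relation.

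**Definition 2.3** Let $k,c\ge0$. A variable of a rule is *heavy* if it has more than $c$ occurrences in the two sides together, and *light* otherwise. The class $TT(k,c)$ consists of the systems in which every rule has at most $k$ heavy variables. We put $TT(k)=TT(k,0)$.

**Lemma 2.1** *Let $M=M(H)$.*

*(i) Every member of $M$ is a rule, and $H\subseteq M$.*

*(ii) If $D\in M$ and $D\succeq_M E$, then $E\in M$.*

*(iii) If $C\succeq_M D$ and $D\succeq_M E$, then $C\succeq_M E$.*

Proof: A pair covered by a rule is itself a rule if all the premises are rules. Also, every rule covers itself. This gives (i).

For (ii), let $D=(s,t)$ cover $E=(s\sigma',t\tau')$, and use induction on $size(D)$. If $D$ is trivial, then $E$ is a premise. Otherwise $D=(l\sigma,r\tau)$ is covered by a congruence rule or a rule of $H$, say $(l,r)$. For $x\in var(r)$ we have $var(x\tau)\subseteq var(t)$, so the premise $(x\sigma,x\tau)$ covers $(x\sigma\sigma',x\tau\tau')$. By induction the latter pair is in $M$. Hence $(l,r)$ covers $E$, and $E\in M$.

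The same computation proves (iii), with $(l,r)=C$ and with (ii) in place of the induction hypothesis. □

A member of $M$ is *basic* if it is nontrivial and no congruence rule covers it relative to $M$. Following the size measure of Reynolds [13], put
$$\phi(s,t)=|s|-|var(s)|+|t|-|var(t)|.$$

**Lemma 2.2** *Let $M=M(H)$.*

*(i) Let $E$ be basic, and let $D$ minimize $\phi$ among the nontrivial members of $M$ that cover $E$ relative to $M$. Then every system equivalent to $H$ contains a variant of $D$.*

*(ii) Some subset of $H$ is equivalent to $H$ and is contained, up to variants, in every system equivalent to $H$.*

Proof: (i) Let $M(H')=M$. We have $D=(l\sigma,r\tau)$ for a covering rule $C=(l,r)$ that is a congruence rule or belongs to $H'$. By Lemma 2.1, $C$ covers $E$. Hence $C\in H'$, and $\phi(D)\le\phi(C)$ by the choice of $D$. On the other hand,
$$|l\sigma|-|var(l\sigma)|\ \ge\ |l|-|var(l)|+\sum_{x\in var(l)}\bigl(|x\sigma|-|var(x\sigma)|\bigr),$$
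and likewise for $r\tau$. A summand is zero if $x\sigma$ is a variable, and positive otherwise. Thus $\sigma$ and $\tau$ map the variables of $l$ and of $r$, respectively, to variables, and they do so injectively because $\phi$ does not increase. Each premise $(x\sigma,x\tau)$ is a rule, so $x\tau=x\sigma$. Therefore $D$ is a variant of $C$.

(ii) Let $H^\circ$ consist of the rules of $H$ that are variants of some $D$ as in (i), keeping one from each class of variants. Every basic pair is covered by a rule of $H^\circ$ relative to $M$. Induction on size gives $M\subseteq M(H^\circ)$. □

We call $H^\circ$ the *least system* equivalent to $H$. If $H\in TT(k,c)$, then $H^\circ\in TT(k,c)$.

### 2.2 Weighted conditional systems

An ordinary rule imposes its premises at its variables. In our hypotheses, premises may be imposed at any positions.

**Definition 2.4** A *conditional rule* is a triple $K=(u,v,B)$, where $u$ and $v$ are patterns and $B$ is a set of pairs $(\alpha,\beta)\ne(\varepsilon,\varepsilon)$ with $\alpha$ a position of $u$ and $\beta$ a position of $v$. It *fires* on $(s,t)$ relative to $R$ if $s$ is an instance of $u$, $t$ is an instance of $v$, and $(s/\alpha,t/\beta)\in R$ for all $(\alpha,\beta)\in B$. The substitutions for $u$ and $v$ are independent.

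**Definition 2.5** A *weighted system* $G$ is a finite list of conditional rules with positive rational weights. The set $M(G)$ is defined by recursion on size. A pair $E$ is in $M(G)$ if and only if one of the following holds.

- $E$ is trivial.
- A congruence rule covers $E$ relative to $M(G)$.
- The members of $G$ that fire on $E$ relative to $M(G)$ have total weight at least 1.

**Lemma 2.3** *For a translation system or a weighted system $G$, membership of $E$ in $M(G)$ is decidable in time polynomial in the sizes of $G$ and $E$.*

Proof: Process the at most $size(E)^2$ subpairs in order of size. Each is decided by pattern matching and by looking up its proper subpairs. □

## 3 Generalizing Translation Rules from Examples

In this section and the next, $H_*\in TT(k,c)$ is the target and $M_*=M(H_*)$. Covering and firing are relative to $M_*$ unless stated otherwise. A *membership query* asks whether a given pair is in $M_*$.

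### 3.1 Light variables

Replacing subterms of an example by variables under the control of membership queries is a familiar technique (see, e.g., [3, 5]). We use it to isolate the light variables.

**Definition 3.1** A pair $D$ is a *witness* of $C\in H_*$ if $C$ covers $D$ and, for each light variable $x$ of $C$, some variable occurs in $D$ at exactly the positions at which $x$ occurs in $C$.

Let $D=(s,t)\in M_*$. A *cut* of $D$ is a pair $U=(U_1,U_2)\ne(\{\varepsilon\},\{\varepsilon\})$ of sets of positions of $s$ and of $t$ such that

- $U_1\neq\emptyset$, and all positions in $U_1$ carry the same subpattern $p$;
- either $U_2=\emptyset$, or all positions in $U_2$ carry the same subpattern $q$ and $(p,q)\in M_*$.

Let $D_U$ be the result of replacing all these subpatterns by one new variable. The cut is *valid* if $D_U\in M_*$. In that case $D_U$ is a nontrivial rule that covers $D$.

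The procedure $Reduce(E)$ starts with $D:=E$. It examines, once each and in any order, all pairs $U$ of position sets of $E$ with $1\le|U_1|+|U_2|\le c$. Whenever $U$ is a valid cut of the current $D$, it sets $D:=D_U$. At the end it returns $D$. If $size(E)\le n$, it examines at most $n^c$ pairs $U$ and asks at most $2n^c$ membership queries. For $c=0$ it simply returns $E$.

**Lemma 3.1** *If $E$ is basic, then $D=Reduce(E)$ covers $E$, is no larger than $E$, and is a witness of some rule of $H_*$.*

Proof: The result $D=(s,t)$ is a nontrivial member of $M_*$. By Lemma 2.1 (iii), it covers every earlier value of the current pair, including $E$. Since $E$ is basic, no congruence rule covers $D$. So some $C\in H_*$ covers $D$.

Let $x$ be a light variable of $C$, and let $U$ consist of its positions. Then $U$ is a cut of $D$, with subpatterns $p$ and, if $U_2\ne\emptyset$, $q$. It is valid because $C$ covers $D_U$.

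Every position of $D$ is a position of $E$, so $U$ was examined. Let $D'=(s\sigma',t\tau')$ be the current pair at that moment, where $\sigma',\tau'$ show that $D$ covers $D'$. In $D'$ the positions of $U$ carry $p\sigma'$ and $q\tau'$. If $U_2\ne\emptyset$, then $(p,q)$ covers $(p\sigma',q\tau')$. Moreover, $D_U$ covers $D'_U$. By Lemma 2.1 (ii), $U$ was a valid cut of $D'$. The procedure therefore passed to $D'_U$, in which a variable $z$ occurs exactly at $U$.

Consequently $D$ covers $D'_U$, say $D'_U=(s\sigma'',t\tau'')$. From $p\sigma''=z$ we see that $p$ is a variable and that it occurs in $s$ only at $U_1$. Since $D_U$ is a rule, $p$ can occur in $t$ only at or below positions of $U_2$. If $U_2\ne\emptyset$, then $q\tau''=z$ shows that $q$ is a variable, and $q=p$ because $(p,q)$ is a rule. Hence $p$ occurs in $D$ exactly at $U$. □

### 3.2 Heavy variables

The occurrences of a heavy variable cannot be found by such a search. We guess one occurrence on each side and compare several witnesses.

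Let $s_1,\dots,s_j$ be patterns, $j\ge1$, and let $A$ be a set of positions common to all of them. A *column* is a $j$-tuple of patterns, and function symbols act on columns componentwise. Put $\mathbf s=(s_1,\dots,s_j)$ and $\mathbf s/\alpha=(s_1/\alpha,\dots,s_j/\alpha)$.

Let $W$ be the set *generated* by the columns $\mathbf s/\alpha$ with $\alpha\in A$, that is, their closure under all symbols of $\Sigma$, including the constants. Let $Y$ be the set of members of $W$ that are not of the form $f(\mathbf w_1,\dots,\mathbf w_a)$ with $a\ge0$ and $\mathbf w_1,\dots,\mathbf w_a\in W$. We use two facts.

(a) Every set that generates $W$ contains $Y$. In particular, $|Y|\le|A|$.

(b) Every member of $W$ is the value of exactly one pattern whose variables are members of $Y$.

Fact (a) is immediate from the definition of $Y$. Fact (b) follows by induction on the size of the first component, since a column $f(\mathbf w_1,\dots,\mathbf w_a)$ determines $f$ and the $\mathbf w_i$.

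**Definition 3.2** We put $rank_A(s_1,\dots,s_j)=|Y|$. If $\mathbf s\in W$, then $hull_A(s_1,\dots,s_j)$ is the pattern over $Y$ with value $\mathbf s$, the members of $Y$ being regarded as distinct variables. Otherwise the hull is undefined.

For example, take $s_1=g(g(0,0),g(0,0))$ and $s_2=g(g(1,0),g(1,0))$, and let $A$ consist of the first child of the root. The hull is $g(y,y)$, while the least general generalization is $g(g(y,0),g(y,0))$.

Taking $i$-th components shows that every $s_i$ is an instance of the hull, so the hull has at most $|s_1|$ nodes. A column is in $W$ if and only if it is some $\mathbf s/\alpha$ with $\alpha\in A$, or is $f(\mathbf w_1,\dots,\mathbf w_a)$ with all $\mathbf w_i\in W$. This recursion computes $Y$ and the hull in polynomial time.

The next lemma is a counterpart, for lists of examples, of the dimension argument for term equations of Lassez, Maher and Marriott [9].

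**Lemma 3.2** *Let $s_1,s_2,\dots$ be instances of a pattern $l$, and let $A$ consist of one position of each variable of $l$.*

*(i) The pattern $u=hull_A(s_1,\dots,s_j)$ is defined and is an instance of $l$.*

*(ii) We have $rank_A(s_1,\dots,s_j)\le rank_A(s_1,\dots,s_{j+1})$. If equality holds, then $s_{j+1}$ is an instance of $u$.*

Proof: (i) The column $\mathbf s$ is the value of $l$ when the variable at $\alpha\in A$ is given the value $\mathbf s/\alpha$. So $\mathbf s\in W$. Replace each variable of $l$ by the pattern over $Y$ that represents its value. The result has value $\mathbf s$, and by (b) it is $u$.

(ii) Let $W'$, $Y'$ and $u'$ belong to the longer list, and let $\pi$ delete the last component of a column. The map $\pi$ commutes with the function symbols and maps $W'$ onto $W$. Hence $\pi(Y')$ generates $W$, and $Y\subseteq\pi(Y')$ by (a). This gives $|Y|\le|Y'|$.

If equality holds, then $\pi$ is a bijection from $Y'$ to $Y$. Renaming the variables of $u'$ by $\pi$ gives a pattern over $Y$ with value $\mathbf s$, which is $u$ by (b). Since $s_{j+1}$ is an instance of $u'$, it is an instance of $u$. □

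A *marking* is a finite set $\mu$ of pairs $(\alpha,\beta)$, where $\alpha$ is a position and $\beta$ is a position or the symbol $\bot$. The *mark* of a variable in a rule is the pair of its leftmost positions on the two sides, with $\beta=\bot$ if it is absent from the right side. The marks of all variables of a rule $C$ form the marking $\mu_C$.

**Definition 3.3** Let $\mu$ be a marking and $L=((s_1,t_1),\dots,(s_j,t_j))$ a nonempty list of pairs. Let $B$ consist of the members of $\mu$ with $\beta\ne\bot$. Let $A$ be the set of first components of $\mu$, and $A'$ the set of second components of $B$. Then
$$K(\mu,L)=\bigl(hull_A(s_1,\dots,s_j),\ hull_{A'}(t_1,\dots,t_j),\ B\bigr).$$
It is undefined unless all the positions exist, both hulls are defined, and the triple is a conditional rule.

**Definition 3.4** For a rule $D=(s,t)$, the set $Mark(D)$ consists of the markings obtained as follows. Choose at most $k$ pairs $(\alpha,\beta)$, with $\alpha$ a position of $s$ and $\beta$ a position of $t$ or $\bot$. Then add the mark of every variable of $D$ that occurs in none of the chosen subpatterns $s/\alpha$.

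Clearly $1\le|Mark(D)|\le(|s|(|t|+1)+1)^k\le size(D)^{2k}$.

**Lemma 3.3** *Let $D_1,\dots,D_j$ be witnesses of $C\in H_*$, and put $K_i=K(\mu_C,(D_1,\dots,D_i))$.*

*(i) $\mu_C\in Mark(D_1)$.*

*(ii) Each $K_i$ is defined and fires only on members of $M_*$.*

*(iii) Suppose that, for every $1\le i<j$, the witness $D_{i+1}$ covers a pair on which $K_i$ does not fire. Then $j\le2k+1$.*

Proof: Let $C=(l,r)$.

(i) Choose the marks of the heavy variables of $C$. By Definition 3.1, the variables of $D_1$ that occur in none of the chosen subpatterns are exactly those standing for the light variables of $C$, and they have the same marks.

(ii) By Lemma 3.2 (i), the two hulls are defined and are instances of $l$ and $r$. So they contain the marked positions. Also $(\varepsilon,\varepsilon)\notin\mu_C$, because $C$ is nontrivial. If $K_i$ fires on a pair, then its sides are instances of $l$ and $r$, and the conditions in $B$ say that the premises of $C$ are in $M_*$. Thus $C$ covers the pair.

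(iii) Let $\rho_i$ be the sum of the two ranks belonging to $K_i$. Let $\lambda$ be the number of light variables occurring in $l$ plus the number occurring in $r$. On each side of $D_1$, the marked positions of the light variables carry distinct variables, and these belong to the corresponding set $Y$. Hence $\rho_1\ge\lambda$. By (a), $\rho_j\le\lambda+2k$.

It remains to show that $\rho_{i+1}>\rho_i$. Otherwise neither rank increases, and by Lemma 3.2 (ii) the sides of $D_{i+1}$ are instances of the hulls of $K_i$. The same then holds for every pair $E$ covered by $D_{i+1}$. By Lemma 2.1 (iii), $C$ covers $E$, so the conditions in $B$ hold as well. Thus $K_i$ fires on every such $E$, contrary to the assumption. □

## 4 Learning Non-Linear Translation Systems by Queries

### 4.1 The learning problem

The learner is deterministic and knows $\Sigma$, $k$ and $c$. As in [14], the pairs in queries and counterexamples may contain variables.

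**Definition 4.1** An *equivalence query* (EQ) presents a hypothesis describing a set of pairs. The teacher answers "yes" if this set is $M_*$, and otherwise returns an arbitrary pair on which the two sets disagree. The query is *proper* if the hypothesis is a translation system. An *extended* query may use any form of description for which membership is decidable in time polynomial in the sizes of the description and the pair.

We write $m\ge1$ for the number of rules of $H_*$, and $n\ge2$ for the size of the largest counterexample received so far. A learner runs in *polynomial time* if, at every moment, the time it has used is bounded by a polynomial in $n$ and the size of $H_*$. Logarithms are to the base 2.

The answers to queries depend only on $M_*$. By Lemma 2.2 we may therefore assume in this section that $H_*$ is a least system.

### 4.2 The learning algorithm

The algorithm, shown in Figure 1, has two phases. The first finds a weighted system $G$ with $M(G)=M_*$. The second uses $G$ to recover the rules themselves.

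In the first phase, $G$ is a list of *entries* $(\mu,L,w)$, each standing for the conditional rule $K(\mu,L)$ with weight $w$. An entry is never added if $K(\mu,L)$ is undefined. Doubling and deleting weights is Littlestone's Winnow update [10]. Here the attributes are created during learning, and an extended list inherits a small part of the weight of its parent.

```
Algorithm Learn_TT(k, c)
begin
  if k ≥ 1 then                                       /* first phase */
    G := empty list;  j := 0;
    until EQ(G) returns "yes" do
      E := Shrink(the counterexample, G);
      F := the entries of G that fire on E relative to M(G);
      if E is in M(G) then                            /* negative stage */
        delete F from G;
      else                                            /* positive stage */
        j := j + 1;  D := Reduce(E);
        (1) double the weight of every entry in F;
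        (2) for each entry (μ, L, w) present after (1) with |L| ≤ 2k,
              add the entry (μ, L followed by D, w/(3j));
        (3) for each μ in Mark(D),
              add the entry (μ, (D), 1/|Mark(D)|);
  H := empty set;                                     /* second phase */
  until EQ(H) returns "yes" do
    E := Shrink(the counterexample, H);
    if k = 0 then add Reduce(E) to H else add Lift(E, G) to H;
  return H;
end
```

Figure 1: Identification of $TT(k,c)$

The procedure $Shrink(E_0,G)$ returns a subpair of $E_0$ of minimum size on which $M(G)$ and $M_*$ disagree. It asks at most $n^2$ membership queries. For positive counterexamples this procedure comes from [14]. Its use to locate false rules follows Shapiro's diagnosis of logic programs [16].

**Lemma 4.1** *Let $G$ be a translation system or a weighted system, let $E_0$ be a counterexample to $G$, and let $E=Shrink(E_0,G)$. Firing on $E$, and covering of $E$ by a nontrivial rule, mean the same relative to $M(G)$ as relative to $M_*$. The pair $E$ is nontrivial, and no congruence rule covers it.*

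Proof: The two sets agree on the proper subpairs of $E$, which proves the first claim. If $E$ were trivial or covered by a congruence rule, it would belong to both sets. □

The procedure $Lift(E,G)$ is called only when $M(G)=M_*$. For an integer $h$, put
$$X_h=\{\,D\in M(G)\mid D\text{ is nontrivial},\ D\succeq_{M(G)}E,\ \phi(D)\le h\,\}.$$
By Lemma 2.3, membership in $M(G)\setminus X_h$ is decidable in polynomial time from $(G,E,h)$. An extended equivalence query for this set is answered "yes" if $X_h$ is empty, and returns a member of $X_h$ otherwise. By binary search over $0\le h\le size(E)$, the procedure finds the least $h$ with $X_h\ne\emptyset$ and returns a member of $X_h$.

**Lemma 4.2** *If $M(G)=M_*$ and $E$ is basic, then $Lift(E,G)$ returns a variant of a rule of $H_*$ that covers $E$. It asks $O(\log size(E))$ equivalence queries, and their counterexamples are no larger than $E$.*

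Proof: For $h=size(E)$ we have $E\in X_h$, so the search succeeds. Lemma 2.2 (i) applies to its result. A rule that covers $E$ is no larger than $E$. □

### 4.3 Correctness and complexity

Consider any moment between stages of the first phase, and let $P$ be the number of positive stages so far.

**Lemma 4.3** *There have been at most $3P$ negative stages.*

Proof: We show by induction that each positive stage adds at most 3 to the total weight. Before the $j$-th positive stage, the total is then at most $3(j-1)$. Since $E\notin M(G)$, the weight of $F$ is less than 1, so step (1) adds less than 1. The total is now at most $3j$, so step (2) adds at most 1. Step (3) also adds at most 1.

In a negative stage, Lemma 4.1 and Definition 2.5 show that $F$ has weight at least 1, and this weight is removed. The total weight is initially zero and is never negative. □

**Lemma 4.4** *If $P\ge1$, then $P\le m\,(2+2k\log(6Pn))$.*

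Proof: In a positive stage, $E$ is basic by Lemma 4.1. By Lemma 3.1, $D$ covers $E$ and is a witness of some rule of $H_*$. Charge the stage to one such rule.

Fix a rule $C$ that is charged. We follow one entry whose marking is $\mu_C$ and whose list consists of witnesses of $C$. By Lemma 3.3 (i) and (ii), the first stage charged to $C$ creates an entry $(\mu_C,(D),w)$ with $n^{-2k}\le w\le1$, and we start with it. By Lemmas 3.3 (ii) and 4.1, the followed entry is never deleted.

Let $(\mu_C,L,w)$ be the followed entry at a later stage charged to $C$. There are two cases.

- The entry is in $F$. Then its weight is doubled, and we continue to follow it.
- The entry is not in $F$. Then $D$ covers the pair $E$, on which $K(\mu_C,L)$ does not fire. All earlier extensions of the followed list arose in the same way. By Lemma 3.3 (iii), the list $L$ followed by $D$ has length at most $2k+1$. So step (2) creates an entry with this list and weight at least $w/(3P)$, and we follow the new entry.

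The second case occurs at most $2k$ times. Suppose that the first occurs $d$ times. Stages not charged to $C$ do not decrease the followed weight. Every weight stays below 2, since only weights below 1 are doubled. Therefore
$$2^d\,n^{-2k}\,(3P)^{-2k}<2,$$
that is, $d<1+2k\log(3Pn)$. The number of stages charged to $C$ is at most $1+2k+d<2+2k\log(6Pn)$. Summing over $C$ proves the lemma. □

**Lemma 4.5** *The second phase ends after at most $m$ iterations and returns $H_*$, up to variants.*

Proof: We show by induction that $H$ consists of variants of distinct rules of $H_*$. If this holds, then $M(H)\subseteq M_*$. So $E\in M_*\setminus M(H)$, and $E$ is basic by Lemma 4.1.

The added rule covers $E$ and is a variant of a rule of $H_*$. For $k\ge1$ this is Lemma 4.2. For $k=0$ it follows from Lemma 3.1, because a witness of a rule without heavy variables is a variant of that rule. If $H$ already contained a variant of the added rule, Lemma 4.1 would give $E\in M(H)$. This completes the induction, and there are at most $m$ iterations.

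At the end, $H$ is equivalent to the least system $H_*$, so it contains variants of all its rules. □

**Theorem 4.1** *For every target in $TT(k,c)$ with $m$ rules, the algorithm of Figure 1 outputs the least equivalent translation system.*

*(i) For $k\ge1$, it asks $O(km\log(kmn))$ extended equivalence queries and $O(km(n^2+n^c)\log(kmn))$ membership queries, and runs in time $(kmn)^{O(k)}n^c$.*

*(ii) For $k=0$, it asks at most $m+1$ equivalence queries, all proper, and $O(m(n^2+n^c))$ membership queries, and runs in time $(mn)^{O(1)}n^c$.*

Proof: Each stage of the first phase and each iteration of the second asks at most $n^2+2n^c$ membership queries. Part (ii) now follows from Lemmas 2.3 and 4.5.

Let $k\ge1$. Solving the inequality of Lemma 4.4 gives $P=O(km\log(kmn))$. By Lemma 4.3, the first phase has at most $4P$ stages, and it ends with $M(G)=M_*$. By Lemmas 4.2 and 4.5, the second phase returns the least system after $O(m\log n)$ further equivalence queries. This proves the query bounds.

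An entry is determined by the at most $2k+1$ positive stages that produced its list and by a marking of the first member of the list. Hence at most $P^{2k+1}n^{2k}$ entries are ever created. Each is computed in polynomial time, and its weight is a fraction with $O(k\log(Pn))$ bits. A call of $Reduce$ takes time $n^{c+O(1)}$. With Lemma 2.3, this gives the time bound. □

**Corollary 4.1** *For each fixed $k\ge1$, the class $TT(k)$ of all $k$-variable translation systems is identifiable in polynomial time with $O(km\log(kmn))$ extended equivalence queries and $O(kmn^2\log(kmn))$ membership queries. The constants in the query bounds do not depend on $k$.*

For $TT(k)$, every membership query is a subpair of a counterexample. So if the teacher deals only with pairs without variables, as with actual documents, the first phase identifies that part of $M_*$ within the same bounds.

## 5 Limits of Learning by Queries

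Let $\Sigma$ contain constants $0,1$, unary symbols $a,b,f$ and a binary symbol $g$. We write $[t_1,\dots,t_d]$ for $g(t_1,g(t_2,\dots g(t_d,0)\dots))$. The three results below are adversary arguments in the style of [1], and they share one construction.

Fix $N\ge2$. A *key* is a nonempty subset $S$ of $\{1,\dots,N\}$. Let $\langle q\rangle_S$ be the list of length $N$ with $q$ at the places in $S$ and $0$ elsewhere. The list $Z=\langle0\rangle_S$ does not depend on $S$.

A pair *exposes* $S$ if its right side has a subpattern $\langle q\rangle_S$ with $q\ne0$. A pattern has this form for at most one key, so a pair $E$ exposes at most $size(E)$ keys.

**Definition 5.1** A variable $x$ of a rule is a *lock with key $S$* if its occurrences on the right side are exactly those in one subpattern $\langle x\rangle_S$. For a set $\Lambda$ of locks of $H$, the relation $M_\Lambda(H)$ is defined like $M(H)$, with the extra requirement that $x\tau=0$ for every lock $x\in\Lambda$ of the applied rule.

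The relation $M_\Lambda(H)$ is contained in $M(H)$, and it does not depend on the keys of the locks in $\Lambda$.

**Lemma 5.1** *If $E$ exposes no key of a lock in $\Lambda$, then $E\in M(H)$ if and only if $E\in M_\Lambda(H)$.*

Proof: Use induction on size. If a rule covers $E$ with $x\tau\ne0$ for a lock $x\in\Lambda$, then $E$ exposes its key. The premises are proper subpairs of $E$, so they expose no such key either. □

We first show that the extended queries in Theorem 4.1 (i) cannot be replaced by proper ones.

**Theorem 5.1** *Let a learner identify $TT(1)$ with membership queries and proper equivalence queries. For every $N\ge2$, there are a target with three rules and size $O(N)$, and a teacher whose counterexamples have size at most $3N+3$, for which the queries have total size at least $2^N-2$.*

Proof: For a key $S$, let
$$H_S=\{\,a(x)\to x,\quad b(x)\to x,\quad f(x)\to\langle x\rangle_S\,\}.$$
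Let $\Lambda$ consist of the lock in the third rule, and put $M_0=M_\Lambda(H_S)$. We read a word over $\{a,b\}$ as a chain of unary symbols. For $w\in\{a,b\}^N$, the pair $E_w=(f(w(0)),Z)$ is in $M_0$, has size $3N+3$, and exposes no key.

The teacher answers membership queries according to $M_0$. Consider an equivalence query $H$ with fewer than $2^N$ rules. If some $E_w$ is not in $M(H)$, the teacher returns it.

Otherwise each $E_w$ is covered by a rule of $H$ relative to $M(H)$, since its two roots differ. Some rule $(l,r)\in H$ covers two of these pairs. It has size at most $3N+3$, and $l$ is a variable $x$ or has the form $f(w'(x))$.

We claim that $(l,r)\notin M_0$. By induction on the length of $w'$, a member of $M_0$ with left side $w'(x)$ has a right side of the form $w''(x)$, and the only member with left side $x$ is trivial. This settles the case $l=x$. If $l=f(w'(x))$, the third rule cannot be applied, since it needs the premise $(w'(x),0)$. The congruence rule cannot be applied either, since $Z$ is an instance of $r$. This proves the claim, and the teacher returns $(l,r)\in M(H)\setminus M_0$.

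By Lemma 5.1, each answer is correct for every $H_S$ whose key is not exposed by the queried or returned pair. So a query excludes at most as many keys as its size. While the total size is below $2^N-2$, at least two keys remain. Their systems are inequivalent, because $(f(x),\langle x\rangle_S)$ is not in $M_0$ and exposes only $S$. □

Next we show that the number of equivalence queries in Theorem 4.1 (i) is optimal up to the logarithmic factor.

**Theorem 5.2** *Let $k,m\ge1$ and $N\ge2$, and let a learner identify $TT(k)$ with membership queries and equivalence queries of any kind. There are a target with $m$ rules and a teacher, with all rules and counterexamples of size $O(m+kN)$, such that the learner asks at least $km$ equivalence queries, or membership queries of total size at least $2^N-2$. In particular, a polynomial time learner needs $km$ equivalence queries.*

Proof: The target $H$ has the rules
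$$a^j([x_1,\dots,x_k])\to[\langle x_1\rangle_{S_{j1}},\dots,\langle x_k\rangle_{S_{jk}}]\qquad(1\le j\le m).$$
Put
$$E_{j,i,S}=\bigl(a^j([0,\dots,x,\dots,0]),\ [Z,\dots,\langle x\rangle_S,\dots,Z]\bigr),$$
where the exceptional entries are in the $i$-th place. Only the $j$-th rule can cover this pair, so it is in $M(H)$ if and only if $S=S_{ji}$.

The teacher fixes the keys one at a time. Let $\Lambda$ be the set of locks whose keys are not yet fixed. Membership queries are answered according to $M_\Lambda(H)$.

On an equivalence query, the teacher takes a lock $(j,i)$ in $\Lambda$ and two distinct keys $S,S'$ not exposed by any membership query so far. These exist while the membership queries have total size below $2^N-2$. It sets $S_{ji}=S$ if the hypothesis rejects $E_{j,i,S}$, and $S_{ji}=S'$ otherwise. In both cases it returns $E_{j,i,S}$, which is a counterexample.

By Lemma 5.1, all answers are correct for every assignment of keys not exposed by membership queries to the remaining locks. After fewer than $km$ equivalence queries, some lock remains. Two inequivalent targets are then still consistent with all answers. □

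Finally, we consider systems in which neither parameter is bounded.

**Theorem 5.3** *If the class of all translation systems is identifiable in polynomial time with membership and extended equivalence queries, then so is the class of DNF formulas. This holds even if only targets with linear left sides are considered.*

Proof: Let $\psi$ be an unknown DNF formula over $v_1,\dots,v_d$. We may assume that its terms are distinct and consistent, so there are at most $3^d$ of them. Let $N>d$. For a key $S$, let $H_S$ consist of $1\to0$ and one rule $f([p_1,\dots,p_d])\to[q_1,\dots,q_d]$ for each term, where
$$(p_i,q_i)=\begin{cases}(1,Z)&\text{if the term contains }v_i,\\(0,Z)&\text{if the term contains }\neg v_i,\\(x_i,\langle x_i\rangle_S)&\text{otherwise.}\end{cases}$$

Let $\Lambda$ contain all the locks, and put $M_0=M_\Lambda(H_S)$. We have $(p,0)\in M_0$ exactly when $p\in\{0,1\}$. For $w\in\{0,1\}^d$, put $E_w=(f([w_1,\dots,w_d]),[Z,\dots,Z])$. Then $M_0$ is the translation relation of
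$$\{1\to0\}\cup\{E_w\mid\psi(w)=1\}.$$
In particular, $E_w\in M_0$ if and only if $\psi(w)=1$. The dynamic programming of Lemma 2.3 decides membership in $M_0$ in polynomial time, with at most one membership query to $\psi$ for each subpair. Since $N>d$, no $E_w$ exposes a key.

Run the given learner, answering its membership queries according to $M_0$. When it proposes a set $Q$, ask an equivalence query for $\{w\mid E_w\in Q\}$. Stop if the answer is "yes", and return $E_w$ to the learner if the answer is a counterexample $w$. If the learner halts, restrict its output to the pairs $E_w$ in the same way.

Let $T$ be the learner's time bound for the largest of the targets $H_S$ and for counterexamples of the size of $E_w$. Then $T$ is bounded by a polynomial in $3^d dN$. So $T+1<2^N-1$ when $N$ is a sufficiently large constant multiple of $d$, and we choose $N$ in this way.

Some key $S$ is then exposed by no membership query in the learner's first $T+1$ steps. By Lemma 5.1, these steps form a legal run with target $H_S$. Hence the simulation ends within $T$ steps of the learner, with a hypothesis equivalent to $\psi$. As $N=O(d)$, the bound $T$ is polynomial in $d$ and the size of $\psi$. □

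Daniely and Vardi [7] proved that DNF formulas are not PAC-learnable in polynomial time, assuming that for every constant $s>1$ Goldreich's generator with some constant-arity predicate stretches $d$ bits to $d^s$ pseudorandom bits. Angluin and Kharitonov [2] proved that membership queries do not affect the polynomial time predictability of DNF formulas, if there are one-way functions secure against polynomial size circuits. Equivalence queries can be simulated by random examples [1]. Under these two assumptions, therefore, Theorem 5.3 excludes a polynomial time learner for unrestricted systems.

## 6 Conclusion

We have shown that linearity is not needed for the polynomial time identification of tree translation systems. It suffices that each rule has a bounded number of frequently repeated variables, and the numbers of queries are polynomial in this bound. Unbounded repetition makes extended hypotheses unavoidable, although the final output is still the least ordinary system.

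Two questions remain. One is whether $TT(k)$ can be identified in time $F(k)\,(mn)^{O(1)}$ for some function $F$. The other is what can be learned when different copies of a subtree may be translated differently.
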